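\documentclass[12pt, a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\noindent {\bf A sharp threshold on the Hessian sampling radius of an inexact Newton method for almost all tilts of a convex program}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract} Zhang (2013) proposed to minimize a $\phi$-regularization of a convex function on $R^n$ by an inexact Newton method, without assuming semismoothness, using the Hessian at a point very close to the iterate. This paper determines how close that point may be. Draw it uniformly from a ball about the $k$th iterate whose radius is $\theta_k$ times the norm of the computed gradient, with $\theta_k$ nonincreasing, and let the relative errors tend to zero. For almost every linear tilt of the regularized objective, convergence to a BD-regular minimizer is almost surely R-superlinear if $\liminf k\theta_k^n>0$, and R-superlinear along a subsequence if $\sum\theta_k^n=\infty$. If $\sum\theta_k^n<\infty$, there is a strongly convex example in which, for a set of tilts of positive measure and suitable vanishing errors, the convergence is Q-linear with ratio $1/2$, whichever points are drawn. For $\theta_k=(k+1)^{-p}$ the critical exponent is therefore exactly $1/n$. For the error-free method it is larger, and we place it between $2/n$ and $3/n$.

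\section{Introduction}
A nondifferentiable convex function can be minimized through its Moreau-Yosida regularization, whose gradient $g$ is Lipschitz continuous. Fukushima and Qi [2] applied an inexact version of the nonsmooth Newton method [3] to $g$, and proved superlinear convergence when $g$ is BD-regular and semismooth at the solution. Zhang [1] extended the method to $\phi$-regularizations and a generalized Armijo line-search, and asserted that semismoothness is unnecessary. He suggested the Newton matrix $\nabla g(\hat x^k)$, where $\hat x^k$ is a point of differentiability very close to the iterate $x^k$.\\

For an individual problem, regularity alone is known to be insufficient. Kummer [4] gave a Lipschitz equation with a regular root on which Newton's method fails; see also [5] and, for gradient systems, [6]. Such examples concern one exceptional solution and derivatives taken at the iterates themselves. They leave room for a weaker form of the assertion in [1]. One may ignore a null set of problems, and one may choose $\hat x^k$ at random, as in gradient sampling [7]. The stochastic nonsmooth Newton methods of [8,9] do not address this question, since their analysis uses hypotheses of semismoothness or Newton differentiability type.\\

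In this paper, we show that the answer is decided by the distance from $\hat x^k$ to $x^k$, and we find the threshold. Let the sampling radius be $\theta_k$ times the norm of the computed gradient, with $\theta_k$ nonincreasing. Allow relative errors that tend to zero, as in [1,2], and consider runs that converge to a BD-regular minimizer. Then the distance to the minimizer can stay above a geometric sequence, on a set of linear tilts of positive measure, if and only if
\begin{equation*}
\sum_k\theta_k^n<\infty .
\end{equation*}
For $\theta_k=(k+1)^{-p}$, R-superlinear convergence for almost every tilt is guaranteed if and only if $p\le 1/n$. The failure does not depend on the presence of errors. The error-free method keeps the guarantee for $p<2/n$, but loses it for $p>3/n$. We do not decide the error-free case for $2/n\le p\le 3/n$. To our knowledge, no threshold for the sampling radius has been published.\\

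Several ideas come from elsewhere. Lemma 1(a) is a variant of the classical argument for the Marcinkiewicz integral [10, Chapter I] and is related to mean porosity [11]. The line-search is of the type introduced in [12], and its linear rate is obtained as in [13]. The error-free example passes information from step to step by rounding the state, an idea familiar from Witsenhausen's counterexample in control theory [14]. Section 2 introduces the tilted problems and proves two measure estimates. Section 3 states the algorithm and proves the superlinear rates. Section 4 constructs the examples.

\section{Tilted $\phi$-regularizations and heavy balls}
Let $f:R^n\to R$ be convex, let $\lambda>0$, and let $\phi$ be a $\phi$-regular function in the sense of [1, Definition 2]. That definition implies $\phi(z,x)/\lambda=\Phi(x-z)$, where $\Phi$ is strongly convex with Lipschitz gradient. The $\phi$-regularization
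\begin{equation*}
F(x)=f_\phi(x)=\min_{z\in R^n}\{f(z)+\Phi(x-z)\}
\end{equation*}
is convex, and $g=\nabla F$ has a Lipschitz constant $L$ [1, Proposition 1]. We consider the tilted problems
\begin{equation}\label{prob}
\min_{x\in R^n}F_y(x),\qquad F_y(x)=F(x)-\langle y,x\rangle ,
\end{equation}
and write $G=g-y$. In the Moreau-Yosida case $\Phi=\|\cdot\|^2/(2\lambda)$, the regularization of $f-\langle y,\cdot\rangle$ is $F_y(\cdot+\lambda y)$ plus a constant, so tilting $F$ is equivalent to tilting $f$.

The next proposition makes our examples valid for every $\phi$.

\begin{proposition}
Suppose that $F_0-\frac14\|\cdot\|^2$ and $\frac32\|\cdot\|^2-F_0$ are convex on $R^n$. Given $\phi$ and $\lambda$, for every sufficiently small $\beta>0$ there is a convex $f:R^n\to R$ with Lipschitz gradient such that $f_\phi=\beta F_0$.
\end{proposition}
\noindent {\bf Proof.} The conjugate $(\beta F_0)^*$ is finite and strongly convex with modulus $1/(3\beta)$, while $\Phi^*$ has a Lipschitz gradient. For small $\beta$ the function $(\beta F_0)^*-\Phi^*$ is therefore strongly convex. Its conjugate $f$ is finite and has a Lipschitz gradient, and $(f_\phi)^*=f^*+\Phi^*=(\beta F_0)^*$. $\hfill{\Box}$\\

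The mapping $g$ is {\it BD-regular} at $\bar x$ if all limits of $\nabla g(x)$, as $x\to\bar x$ through points of differentiability, are nonsingular. Then there are $\mu>0$ and an open ball $U\ni\bar x$ such that
\begin{equation}\label{reg}
\mu I\preceq\nabla g(x)\preceq LI\quad\mbox{at every $x\in U$ where $\nabla g(x)$ exists.}
\end{equation}
In particular, $F$ is strongly convex on $U$ with modulus $\mu$. We write $B(x,r)$ for an open ball and $|S|$ for the Lebesgue measure of a set $S$.

\begin{definition}
Given a measurable set $D\subset R^n$, a ball $B$ is {\rm heavy} if $|B\cap D|\ge|B|/2$, and {\rm light} otherwise.
\end{definition}

Later $D$ will be the set where the Hessian differs appreciably from its value at the solution. Part (a) below limits the scales at which heavy balls occur near a typical point. Part (b) limits the scales at which a Newton step can lead from one heavy ball to another.

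\begin{lemma}
Let $D$ be measurable, let $U$ be an open ball satisfying (\ref{reg}), and let $A\ge1$. The index $j$ runs through the positive integers.

(a) Let $\{\vartheta_j\}$ be positive and nonincreasing. Let $J_1(z)$ be the set of $j$ for which $B(z,A2^{-j})$ contains a heavy ball of radius at least $\vartheta_j2^{-j}$. Then $\sum_{j\in J_1(z)}\vartheta_j^n<\infty$ for almost every $z\in U\setminus D$.

(b) Let $0\le p<2/n$, let $\ell_j=j^{-p}2^{-j}$, and let $T\subset(0,1]$ be finite. Let $S_j(z)$ be the union of the balls $B(x,A\ell_j)$ over all heavy balls $B(x,r)\subset B(z,A2^{-j})$ with $r\ge\ell_j/A$. Using only points $x\in U$ where $\nabla g(x)$ exists, put
\begin{gather*}
{\cal N}_\tau(x,z)=x-\tau\nabla g(x)^{-1}(g(x)-g(z)),\\
X_j(z)=\{x\in S_j(z):{\cal N}_\tau(x,z)\in S_j(z)\mbox{ for some }\tau\in T\}.
\end{gather*}
Let $J_2(z)$ be the set of $j$ with $|X_j(z)|\ge\frac12|B(0,\ell_j/A)|$. Then $\sum_{j\in J_2(z)}1/j<\infty$ for almost every $z\in U\setminus D$.
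\end{lemma}
\noindent {\bf Proof.} For a positive integer $t$, let $Z_t$ consist of the $z\in U$ such that
\begin{equation*}
|D\cap B(z,r)|<\tfrac12(A+2)^{-n}|B(z,r)|\quad\mbox{for }0<r\le(A+2)/t .
\end{equation*}
By the Lebesgue density theorem, these sets cover almost all of $U\setminus D$. So we fix $t$ and consider $z\in Z_t$.

Apply the Vitali covering lemma to the heavy balls in $U$ of radius at most $1/t$. It selects disjoint balls $B(c_i,r_i)$ such that each ball of the family meets a selected ball of at least half its radius. Clearly $\sum_ir_i^n<\infty$. For $z\in Z_t$ and large $j$, every heavy ball $B(x,r)\subset B(z,A2^{-j})$ meets a selected ball with
\begin{equation}\label{vit}
r/2\le r_i<2^{-j}.
\end{equation}
Indeed, if $r_i\ge2^{-j}$, the heavy ball $B(c_i,r_i)$ would lie in $B(z,(A+2)r_i)$, contrary to $z\in Z_t$. Below, $C$ denotes constants independent of $i$, $j$ and $z$.

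(a) By (\ref{vit}), a tail of the sum in question is at most
\begin{equation*}
\sum_i\ \sum_{j:\,\vartheta_j2^{-j}\le2r_i}\vartheta_j^n\,1_{B(c_i,(A+1)2^{-j})}(z).
\end{equation*}
The numbers $\vartheta_j2^{-j}$ decrease at least geometrically. Hence the integral of this function of $z$ is at most
\begin{equation*}
C\sum_i\ \sum_{j:\,\vartheta_j2^{-j}\le2r_i}(\vartheta_j2^{-j})^n\le C\sum_ir_i^n<\infty ,
\end{equation*}
and the function is finite almost everywhere.

(b) Let $S_j$ be the union of the balls $B(c_i,5A^2r_i)$ with $\ell_j/(2A)\le r_i<2^{-j}$. By (\ref{vit}), for $z\in Z_t$ and large $j$,
\begin{equation}\label{incl}
S_j(z)\subset S_j\cap B(z,2A2^{-j}).
\end{equation}
If the index $i$ first contributes to $S_{j_0}$, it contributes to at most $1+\log_2(2Aj_0^p)$ of the sets $S_j$. Since $pn/2<1$, it follows that
\begin{equation}\label{sumS}
\sum_jj^{pn/2-1}|S_j|\le C\sum_ir_i^n<\infty .
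\end{equation}

Divide $R^n$ into cubes $Q$ of side $2^{-j}$. Let $S_Q$ be the part of $S_j$ within distance $2A2^{-j}$ of $Q$. Then $\sum_Q|S_Q|\le C|S_j|$. For $z\in Q\cap U$, define $X_j'(z)$ like $X_j(z)$, with $S_Q$ in place of $S_j(z)$. For fixed $x$ and $\tau$, (\ref{reg}) gives
\begin{equation*}
\|{\cal N}_\tau(x,z)-{\cal N}_\tau(x,z')\|\ge(\tau\mu/L)\|z-z'\|,\qquad z,z'\in U .
\end{equation*}
So the $z\in U$ with ${\cal N}_\tau(x,z)\in S_Q$ form a set of measure at most $C|S_Q|$. By Fubini's theorem, $\int_{Q\cap U}|X_j'(z)|\,dz\le C|S_Q|^2$.

Let $E_j$ be the set of $z\in U$ with $|X_j'(z)|\ge\frac12|B(0,\ell_j/A)|$. Using Markov's inequality, and bounding a minimum by a geometric mean, we get
\begin{equation*}
|E_j\cap Q|\le\min\{2^{-jn},\,C|S_Q|^2\ell_j^{-n}\}\le Cj^{pn/2}|S_Q| .
\end{equation*}
Hence $\sum_j|E_j|/j<\infty$ by (\ref{sumS}), and $\sum_{j:\,z\in E_j}1/j<\infty$ for almost every $z$. By (\ref{incl}), every large $j\in J_2(z)$ has $z\in E_j$. $\hfill{\Box}$

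\section{A sampled algorithm and its convergence}

{\bf \underline{The algorithm:}}\\

\noindent {\it {\small
{\bf Step 0} Fix $\rho\in(0,1)$, $\delta\in(0,\frac12)$, an integer $M\ge0$ and a positive nonincreasing sequence $\{\theta_k\}$. Choose $x^0$ and set $k:=0$.\\
{\bf Step 1} Obtain an approximation $g_k^a$ of $G(x^k)$, and stop if it is zero. Draw $\hat x^k$ uniformly from $B_k=B(x^k,\theta_k\|g_k^a\|)$ and set $V_k=\nabla g(\hat x^k)$. Choose $\alpha_k\ge0$ with $V_k+\alpha_kI$ positive definite, and set $d^k=-(V_k+\alpha_kI)^{-1}g_k^a$.\\
{\bf Step 2} Choose $\gamma_k\in(0,\delta]$ and $0\le m(k)\le\min\{k,M\}$. Let $\tau_k$ be the first $\tau$ among $1,\rho,\rho^2,\dots$ such that
\begin{equation}\label{ls}
F_y(x^k+\tau d^k)\le\max_{0\le i\le m(k)}F_y(x^{k-i})+\gamma_k\tau\langle g_k^a,d^k\rangle+\zeta_{k,\tau},
\end{equation}
where $\zeta_{k,\tau}\ge0$ accounts for inexact function values. Set $x^{k+1}=x^k+\tau_kd^k$, increase $k$, and go to Step 1.
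} }\\

The draw is uniform conditionally on the whole history ${\cal F}_k$, which includes $x^k$ and $g_k^a$. By Rademacher's theorem, $V_k$ exists almost surely. A run that stops is continued as a constant sequence.

\begin{definition}
A run is {\rm admissible} if it stops, or if it is infinite and satisfies $\liminf\gamma_k>0$, $\alpha_k\to0$,
\begin{equation*}
\|g_k^a-G(x^k)\|=o(\|G(x^k)\|),\qquad
\sup_\tau\zeta_{k,\tau}=o\Big(\max_{0\le i\le M}\|G(x^{k-i})\|^2\Big).
\end{equation*}
An admissible run is {\rm exact} if it stops, or if $\alpha_k=0$ and $g_k^a=G(x^k)$ for all large $k$.
\end{definition}

This covers the tolerances in [1]. There the regularization subproblem is solved to accuracy $\varepsilon_k=o(\|G(x^k)\|^2)$, which gives a gradient error $O(\sqrt{\varepsilon_k})$. The line-search test there has the form (\ref{ls}) with $0\le\zeta_{k,\tau}\le2\max_{i\le M}\varepsilon_{k-i}$, and its $\gamma_k$ stays away from zero on bounded runs. We read the rule $\varepsilon_{k+1}=\varepsilon_k/2$ of [1] as an upper bound on $\varepsilon_{k+1}$. With equality, the requirement $\varepsilon_k=o(\|G(x^k)\|^2)$ would itself exclude superlinear convergence.

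\begin{proposition}
Suppose that $g(\bar x)=y$, that $H=\nabla g(\bar x)$ exists, and that (\ref{reg}) holds with $\bar x\in U$. Put $C_0=1+2(L+1)/\mu$ and $e_k=\|x^k-\bar x\|$. Along every infinite admissible run converging to $\bar x$, the following hold for all large $k$.\\
(a) $e_{k+1}\le C_0e_k$ and $\tau_k\ge\rho\mu/(2L)$.\\
(b) $e_l\le e_k/2$ for all $l\ge k+\nu$, where the integer $\nu\ge1$ depends on the run.\\
(c) If $\|V_k-H\|\le\sigma$, then $e_{k+1}\le C_0\sigma e_k$. Here $\sigma>0$ is any fixed number that is sufficiently small in terms of $\mu$, $L$ and $\delta$.
\end{proposition}
\noindent {\bf Proof.} For large $k$ we have $B_k\subset U$, $\mu I\preceq V_k+\alpha_kI\preceq2LI$ and
\begin{equation}\label{ga}
\mu e_k/2\le\|g_k^a\|\le2Le_k .
\end{equation}
So $\|d^k\|\le2Le_k/\mu$, which gives $e_{k+1}\le C_0e_k$. Moreover $-\langle g_k^a,d^k\rangle\ge\mu\|d^k\|^2$ and
\begin{equation*}
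F_y(x^k+\tau d^k)\le F_y(x^k)+\tau\langle g_k^a,d^k\rangle+\tau\big(o(1)+L\tau/2\big)\|d^k\|^2 .
\end{equation*}
Thus (\ref{ls}) holds whenever $\tau\le\mu/(2L)$, and (a) follows.

Let $\Delta_k=F_y(x^k)-F_y(\bar x)$, which lies between $\mu e_k^2/2$ and $Le_k^2/2$. Let $\bar\Delta_k=\max_{0\le i\le M}\Delta_{k-i}$. By (\ref{ls}) and (a), there are $c,c'>0$ with
\begin{equation*}
\Delta_{k+1}\le(1+o(1))\bar\Delta_k-ce_k^2\le(1+o(1))\bar\Delta_k-c'\Delta_{k+1}.
\end{equation*}
Hence $\Delta_{k+1}\le q\bar\Delta_k$ for some $q<1$ and all large $k$. Then $\bar\Delta_k$ is eventually nonincreasing and $\bar\Delta_{k+M+1}\le q\bar\Delta_k$. Since $\bar\Delta_{k+M}\le LC_0^{2M}e_k^2/2$ by (a), we obtain (b).

For (c), put $u=x^k-\bar x$. Then $g_k^a=Hu+o(e_k)$, so $\|u+d^k\|\le2\sigma e_k/\mu$ for large $k$. Consequently
\begin{gather*}
F_y(x^k)-F_y(x^k+d^k)=\tfrac12\langle Hu,u\rangle+O(\sigma e_k^2),\\
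-\langle g_k^a,d^k\rangle=\langle Hu,u\rangle+O(\sigma e_k^2),
\end{gather*}
with constants depending only on $\mu$ and $L$. As $\delta<\frac12$, the unit step is accepted when $\sigma$ is small. $\hfill{\Box}$

\begin{theorem}
There is a null set $N\subset R^n$, depending only on $F$, $\{\theta_k\}$ and $\rho$, with the following property. Let $y\notin N$, and let $\bar x$ be a solution of (\ref{prob}) at which $g$ is BD-regular. Then, almost surely on the event that the run is admissible and converges to $\bar x$:\\
(i) if $\sum\theta_k^n=\infty$, then $\liminf\|x^k-\bar x\|^{1/k}=0$;\\
(ii) if $\liminf k\theta_k^n>0$, then $\lim\|x^k-\bar x\|^{1/k}=0$;\\
(iii) if $\theta_k=\theta_0(k+1)^{-p}$ with $0\le p<2/n$ and the run is exact, then $\lim\|x^k-\bar x\|^{1/k}=0$.
\end{theorem}
\noindent {\bf Proof.} For a rational matrix $P$ and a rational $\sigma>0$, let $D(P,\sigma)$ be the set of $x$ where $\nabla g(x)$ does not exist or $\|\nabla g(x)-P\|>\sigma/2$. Apply Lemma 1 to these sets, to all rational balls $U$ and rational $\mu$ satisfying (\ref{reg}), and to all positive integers $A$, with
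\begin{equation*}
\vartheta_j=\theta_{Aj}/A,\qquad T=\{\rho^h:h=0,1,\dots,\ \rho^h\ge\rho\mu/(2L)\}.
\end{equation*}
Part (b) is applied only in case (iii). Let $N_0$ be the union of the resulting null sets and the set where $g$ is not differentiable. Since $g$ is Lipschitz, $N=g(N_0)$ is null. If $y\notin N$, then $\bar x\notin N_0$. Fix rational $U\ni\bar x$ and $\mu$ satisfying (\ref{reg}).

For events ${\cal A}_k\in{\cal F}_{k+1}$, the strong law for bounded martingale differences gives, almost surely,
\begin{equation}\label{lln}
\sum_{k<K}\big(1_{{\cal A}_k}-\Pr({\cal A}_k\mid{\cal F}_k)\big)=o(K).
\end{equation}
We use this for only countably many sequences of events, so we may assume it for all of them. Runs that stop at $\bar x$ need no proof. Fix an infinite admissible run converging to $\bar x$.

For large $k$ put $j_k=\lfloor-\log_2e_k\rfloor$. By Proposition 2, apart from finitely many $k$, each integer occurs at most $\nu$ times as a value of $j_k$, and
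\begin{equation}\label{scales}
k/(2\nu)\le j_k\le j_K+O(1)\qquad(k\le K).
\end{equation}
Fix a positive integer $b$, and call $K$ {\it slow} if $j_K\le bK$. For (i) it suffices to show that infinitely many $K$ are not slow. For (ii) and (iii) it suffices to show that only finitely many are slow.

Choose a rational $\sigma$, small enough for Proposition 2(c), with $C_0\sigma^{1/21}<2^{-b-1}$. Choose $P$ with $\|H-P\|\le\sigma/2$ and put $D=D(P,\sigma)$, so that $\bar x\notin D$. Call step $k$ {\it fast} if $e_{k+1}\le C_0\sigma e_k$. Let $n_f(K)$ count the fast steps with $k<K$, and let $n_l(K)$ count the light balls $B_k$ with $k<K$. By Proposition 2(a), $e_K=O(C_0^K\sigma^{n_f(K)})$. Therefore
\begin{equation}\label{few}
n_f(K)<K/21\quad\mbox{for all large slow }K .
\end{equation}
For large $k$, the step is fast whenever $\hat x^k\notin D$. So (\ref{lln}) gives
\begin{equation}\label{light}
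n_f(K)\ge n_l(K)/2-o(K).
\end{equation}

{\it Parts (i) and (ii).} Take an integer $A\ge\max\{2\nu,\,4/\mu,\,1+2L\theta_0\}$. By (\ref{ga}) and (\ref{scales}), for large $k$ the ball $B_k$ lies in $B(\bar x,A2^{-j_k})$ and has radius at least $\vartheta_{j_k}2^{-j_k}$. Thus it is light unless $j_k\in J_1(\bar x)$. Let $E(J)$ count the elements of $J_1(\bar x)$ up to $J$. For large slow $K$ we get $n_l(K)\ge K-\nu E(2bK)-O(1)$. With (\ref{few}) and (\ref{light}) this yields
\begin{equation}\label{dense}
E(2bK)\ge K/(2\nu)\quad\mbox{for all large slow }K .
\end{equation}
In case (i), monotonicity gives $\sum\vartheta_j^n=\infty$, and the sum also diverges over any set of positive lower density. By Lemma 1(a), $\liminf E(J)/J=0$, so (\ref{dense}) shows that infinitely many $K$ are not slow. In case (ii), Lemma 1(a) gives $\sum_{j\in J_1(\bar x)}1/j<\infty$. Then $E(J)=o(J)$ by Kronecker's lemma, so only finitely many $K$ are slow.

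{\it Part (iii).} Suppose that there are infinitely many slow $K$, and let $K$ tend to infinity through them. Consider $K/2\le k<K$, and write $j=j_k$. By (\ref{scales}), $k/(2\nu)\le j\le4bk$, so the radius of $B_k$ is comparable to $\ell_j$. If step $k$ is not fast, the same holds for $B_{k+1}$. We can therefore fix an integer $A$, independent of $k$ and $K$, such that:
\begin{itemize}
\item $B_k$ and $B_{k+1}$ lie in $B(\bar x,A2^{-j})$;
\item the radius of $B_k$ is at least $\ell_j/A$ and less than $A\ell_j/(1+L/\mu)$;
\item if step $k$ is not fast, the radius of $B_{k+1}$ is at least $\ell_j/A$.
\end{itemize}
Exactness gives
\begin{equation*}
\|x^{k+1}-{\cal N}_{\tau_k}(\hat x^k,\bar x)\|\le(1+L/\mu)\|x^k-\hat x^k\|<A\ell_j .
\end{equation*}
Hence $\hat x^k\in X_j(\bar x)$ whenever step $k$ is not fast and both $B_k$ and $B_{k+1}$ are heavy.

By Lemma 1(b) and Kronecker's lemma, all but $o(K)$ of these indices $k$ have $j_k\notin J_2(\bar x)$. For them, the conditional probability of $\hat x^k\notin X_{j_k}(\bar x)$ is at least $1/2$. By (\ref{lln}), this event occurs at least $K/4-o(K)$ times. Each time, step $k$ is fast or one of $B_k,B_{k+1}$ is light. So
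\begin{equation*}
n_f(K)+2n_l(K)\ge K/4-o(K).
\end{equation*}
With (\ref{light}) this gives $n_f(K)\ge K/20-o(K)$, contrary to (\ref{few}). $\hfill{\Box}$

\section{Linear convergence rate for small sampling radii}
Both examples add small, disjointly supported bumps to $\frac12\|x\|^2$. The Hessian is about $2I$ in the middle of each bump. The $k$th iterate and its whole sampling ball will lie in a bump of generation $k$, so each step covers only half the distance to the solution.

Fix a smooth $\chi:R^n\to[0,1]$ that equals $1$ on $[-1,1]^n$, has support in $(-\kappa,\kappa)^n$ for some $\kappa=\kappa(n)$, and satisfies
\begin{equation}\label{cut}
\|t\|\,\|\nabla\chi(t)\|+\|t\|^2\|\nabla^2\chi(t)\|\le1/6 .
\end{equation}
A sufficiently slowly varying function of $\log\|t\|$ will do. The construction uses the following data for $k\ge0$:
\begin{itemize}
\item distinct powers of two $s_k\le1$, which define the grids $\Lambda_k=s_k(\mathbb{Z}+\frac12)$;
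\item radii $r_k>0$ with $R_k:=\kappa r_k\le s_k/8$;
\item for each $a\in\Lambda_k$, a piecewise continuous slope $v_{k,a}:R\to[\frac32,\frac52]$;
\item for each $a\in\Lambda_k$, an interval $I_k(a)\subset[a-2^{1-k},a+2^{1-k}]$ of length at most $4s_k$.
\end{itemize}
Let $\pi_k$ round to the nearest point of $\Lambda_k$, with a fixed rule for ties. It acts on vectors coordinatewise. For $a\in\Lambda_k^n$ and $t=x-a$, define
\begin{equation*}
W_{k,a}(x)=\chi(t/r_k)\,q_{k,a}(t),\qquad q_{k,a}(t)=\sum_{i=1}^n\int_0^{t_i}\!\!\int_0^u(v_{k,a_i}(s)-1)\,ds\,du .
\end{equation*}
This bump has {\it box} $a+[-R_k,R_k]^n$ and {\it core} $a+(-r_k,r_k)^n$. Discard it if its box meets any box of a generation $l$ with $s_l>s_k$. The remaining boxes are disjoint. Let $F_0$ be $\frac12\|\cdot\|^2$ plus the sum of the remaining bumps.

\begin{definition}
A point $y\in[0,1]^n$ is {\rm safe} if it lies in no box, and no bump $W_{k,a}$ with $y\in\prod_iI_k(a_i)$ is discarded.
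\end{definition}

\begin{lemma}
(a) $F_0$ satisfies the hypothesis of Proposition 1. In the core of a remaining bump $W_{k,a}$,
\begin{equation}\label{core}
\partial_iF_0(x)=a_i+\int_0^{x_i-a_i}v_{k,a_i}(s)\,ds .
\end{equation}
(b) If $y$ is safe, then $y$ minimizes $F_0-\langle y,\cdot\rangle$.\\
(c) Let $N_l$ be the number of $k$ with $s_k\le4R_l$ and $2^{-k}>R_l$. The unsafe points of $[0,1]^n$ have measure at most $C_n\sum_l(1+N_l)(r_l/s_l)^n$, where $C_n$ depends only on $n$.
\end{lemma}
\noindent {\bf Proof.} (a) For $q=q_{k,a}$ we have $0\le q\le\frac34\|t\|^2$, $\|\nabla q\|\le\frac32\|t\|$ and $0\preceq\nabla^2q\preceq\frac32I$ almost everywhere. By (\ref{cut}), $-\frac12I\preceq\nabla^2W_{k,a}\preceq2I$ almost everywhere. The supports are disjoint, so every finite partial sum defining $F_0$ satisfies the two convexity conditions. These pass to the pointwise limit. Formula (\ref{core}) is immediate.

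(b) The bumps are nonnegative and vanish at $y$.

(c) The points within sup-distance $4R_l$ of $\Lambda_l^n$ occupy measure at most $(8R_l/s_l)^n$ in $[0,1]^n$. Remove these points for every $l$. If an unsafe $y$ remains, then $y\in\prod_iI_k(a_i)$ for a bump whose box meets a box with centre $c\in\Lambda_l^n$, where $s_l>s_k$. Since $c\in s_k\mathbb{Z}^n$,
\begin{equation*}
s_k/2\le\|a-c\|_\infty\le R_k+R_l .
\end{equation*}
Hence $s_k\le4R_l$ and $\|a-c\|_\infty\le2R_l$. If $2^{-k}\le R_l$, then $\|y-c\|_\infty\le4R_l$, and $y$ has been removed. So $k$ is one of the $N_l$ indices counted. Given $l$ and $k$, there are at most $(7/s_l)^n$ choices of $c\in[-3,4]^n$, and then at most $(8R_l/s_k)^n$ choices of $a$. Each $a$ accounts for measure at most $(4s_k)^n$. Summing proves (c). $\hfill{\Box}$\\

We shall use three further observations. Write ${\bf 1}=(1,\dots,1)$.

{\it Counting.} If $m\ge0$ is an integer and $s_k\ge2^{-k-m}$ whenever $2^{-k}>R_l$, then $N_l\le m+2$. Indeed, each counted $k$ satisfies $R_l<2^{-k}\le2^{m+2}R_l$.

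{\it Scaling.} Multiplying the function, the tilt, the errors and $\alpha_k$ by $\beta$ leaves the Newton directions and the test (\ref{ls}) unchanged, and multiplies the sampling radii by $\beta$. So we may compute with $F_0$ and radii $\beta\theta_k\|g_k^a\|$, where $\beta$ is as small as we wish. Proposition 1 then provides $f$ with $f_\phi=\beta F_0$. Strong convexity makes its gradient BD-regular everywhere.

{\it Unit steps.} Let $y$ be safe, and let $x^k+d^k$ lie in the core of a remaining bump of generation $k+1$, with $r_{k+1}\le\epsilon2^{-k}$. Suppose that each of the vectors
\begin{equation}\label{unit}
x^k-y,\qquad g_k^a,\qquad 2(x^k+d^k-y)
\end{equation}
is within sup-distance $\epsilon2^{-k}$ of $2^{-k}{\bf 1}$. The unit step then lowers $F_0-\langle y,\cdot\rangle$ by at least $(\frac38-O(\epsilon))n4^{-k}$, whereas $-\langle g_k^a,d^k\rangle=(\frac12+O(\epsilon))n4^{-k}$. As $\gamma_k<\frac12$, it is accepted when $\epsilon$ is below an absolute constant.

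\begin{theorem}
Let $n\ge1$, $\phi$ and $\lambda$ be given, and suppose that $\sum\theta_k^n<\infty$. There are a convex $f$ with $f_\phi$ strongly convex, a point $x^0$, and a set $Y$ of positive measure with the following property. For each $y\in Y$ there are approximate gradients, with relative errors tending to zero, such that for every choice of $\hat x^k\in B_k$ the run with $\alpha_k=0$ takes unit steps and satisfies
\begin{equation}\label{rate}
\lim_{k\to\infty}2^k\|x^k-\bar x\|=\sqrt n ,
\end{equation}
where $\bar x$ solves (\ref{prob}). Moreover, $g$ is affine on every $B_k$.
\end{theorem}
\noindent {\bf Proof.} Enlarging the radii strengthens the assertion, so assume $\theta_k\ge2^{-k}$. Choose integers $m_k\to\infty$, with $m_0$ large and $m_k\le m_{k+1}\le m_k+1$, growing so slowly that
\begin{equation}\label{slowly}
\sum_k4^{nm_{2k}}\theta_k^n<\infty .
\end{equation}
For a small power of two $\omega$, take
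\begin{gather*}
s_k=2^{-k-m_k},\qquad r_k=\omega\theta_k2^{-k},\qquad v_{k,a}\equiv2,\\
I_k(a)=a-2^{-k}+[-s_k/2,s_k/2].
\end{gather*}
By (\ref{slowly}), $R_k\le s_k/8$ for all $k$ when $\omega$ is small. Since $R_l\ge\omega4^{-l}$, the inequality $2^{-k}>R_l$ implies $k\le2l+\log_2(1/\omega)$. So $N_l\le m_{2l}+\log_2(1/\omega)+2$. By Lemma 2(c) and (\ref{slowly}), the unsafe points have measure $O(\omega^n\log(1/\omega))$. Fix $\omega$ so that this measure is less than $1/2$.

For safe $y$ put
\begin{equation*}
x^k=\pi_k(y+2^{-k}{\bf 1}),\qquad g_k^a=2(x^k-x^{k+1}).
\end{equation*}
Each $x^k$ is the centre of a remaining bump, so $G(x^k)=x^k-y$. Both $G(x^k)$ and $g_k^a$ equal $2^{-k}{\bf 1}$ up to $O(s_k)$ in each coordinate. The relative gradient error is therefore $O(2^{-m_k})$, which tends to zero.

For $\beta<\omega/(2\sqrt n)$ the sampling ball lies in the core, where the Hessian is $2I$. Thus $d^k=x^{k+1}-x^k$ for every sample. The unit step is accepted because $m_0$ is large. By Lemma 2(b), $\bar x=y$, and (\ref{rate}) follows. Finally, $x^0$ takes only finitely many values. One of them serves a set of safe points of positive measure, and we let $Y$ be that set multiplied by $\beta$. $\hfill{\Box}$\\

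These errors are of the kind permitted in [1]. The mapping $\nabla\Phi$ is a bi-Lipschitz bijection, and $\nabla f$ is Lipschitz. Hence $g_k^a$ comes from an approximate solution of the regularization subproblem with accuracy $O(\|g_k^a-G(x^k)\|^2)=o(\|G(x^k)\|^2)$. Positive $\alpha_k\le2^{-m_k}$ can be included, before scaling, by taking $g_k^a=(2+\alpha_k)(x^k-x^{k+1})$. Since $g$ is affine on $B_k$, averaging several sampled Hessians or taking finite differences inside $B_k$ gives the same run.

In Theorem 2 the errors depend on $y$ and guide the iterate into the next bump. Without errors, the Hessian must do this, although it does not depend on $y$ and is evaluated at a perturbed point. We alternate between a fine grid and a coarse one. The centre of a fine bump records the leading digits of $y$. The position within the following coarse bump records the next digits.

\begin{theorem}
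Let $n\ge1$, $\phi$ and $\lambda$ be given, and suppose that $\theta_k=O(k^{-p})$ for some $p>3/n$. There are a convex $f$ with $f_\phi$ strongly convex, a point $x^0$, and a set $Y$ of positive measure with the following property. For each $y\in Y$ and every choice of points of differentiability $\hat x^k\in B_k$, the run with $\alpha_k=0$ and $g_k^a=G(x^k)$ for all $k$ takes unit steps and satisfies (\ref{rate}).
\end{theorem}
\noindent {\bf Proof.} We choose a large absolute constant $\Gamma$, then a large $k_0$, then a small $\beta$. Let $w_k$ be the power of four with $w_k\le(k+k_0)^{-p/3}<4w_k$. Then $w_k/4\le w_{k+1}\le w_k$. Put
\begin{equation*}
h_k=2^{-k},\qquad
s_k=\begin{cases}w_k^2h_k,&k\mbox{ even},\\ w_kh_k,&k\mbox{ odd},\end{cases}\qquad r_k=\Gamma w_ks_k .
\end{equation*}
The integer $\log_2s_k$ has the parity of $k$, and $s_{k+2}<s_k$, so the $s_k$ are distinct. Also $R_k\le s_k/8$ for large $k_0$.

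{\it The slopes and intervals.} For even $k$ and $a\in\Lambda_k$, define an estimate of a coordinate of $y$ by
\begin{equation*}
u_0(a)=a-1,\qquad u_k(a)=2a-\pi_{k-1}(a+h_k)\quad(k\ge2).
\end{equation*}
Then $u_k(a)=a-h_k+O(w_kh_k)$. Put
\begin{equation}\label{cb}
c=\pi_{k+1}(u_k(a)+h_{k+1}),\qquad b=\pi_{k+2}\Big(\frac{c+u_k(a)}2\Big),\qquad\tilde y=2b-c .
\end{equation}
Thus $|\tilde y-u_k(a)|\le s_{k+2}$. Define
\begin{equation*}
v_{k,a}\equiv\frac{a-\tilde y}{a-c}=2+O(w_k),\qquad I_k(a)=u_k(a)+[-2s_k,2s_k].
\end{equation*}
For the odd generation $k+1$, let $[t]$ be the multiple of $s_{k+2}$ nearest to $t$, and let $\{t\}=t-[t]$. For every $c\in\Lambda_{k+1}$ define
\begin{gather*}
v_{k+1,c}(t)=2-\frac{4\{t\}}{h_{k+1}}=2+O(w_k^2),\\
I_{k+1}(c)=c-h_{k+1}+[-s_{k+1},s_{k+1}].
\end{gather*}
For large $k_0$ these data meet the requirements of the construction.

Since $R_l\ge w_l^3h_l$, the inequality $2^{-k}>R_l$ implies $k\le l+O(\log(l+k_0))$. The counting observation gives $N_l=O(\log(l+k_0))$, with a constant depending on $p$. By Lemma 2(c), the unsafe points have measure at most
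\begin{equation*}
C(n,p,\Gamma)\sum_l(l+k_0)^{-pn/3}\log(l+k_0),
\end{equation*}
which is less than $1/2$ for large $k_0$. Choose $\beta$ so that $2\sqrt n\,\beta\theta_k\le w_k^3$ for all $k$. As long as $\|G(x^k)\|\le2\sqrt n\,h_k$, we then have
\begin{equation}\label{jit}
\|\hat x^k-x^k\|\le w_k^3h_k<r_k/2 .
\end{equation}

{\it The induction.} Let $y$ be safe and let $x^0=\pi_0(y+{\bf 1})$. We claim that for every even $k$ there is $a\in\Lambda_k^n$ with
\begin{equation}\label{inv}
|x_i^k-a_i|\le r_k/2,\qquad|y_i-u_k(a_i)|\le2s_k\qquad(1\le i\le n).
\end{equation}
This holds for $k=0$. Assume it for $k$. By (\ref{core}), Newton steps from a core act on each coordinate separately, so we drop the index $i$. Write $w=w_k$ and $h=h_k$. Until the end of the induction, implied constants are absolute and do not depend on $\Gamma$.

By (\ref{inv}) and safety, the bump at $a$ remains. Put $v=v_{k,a}$. The residual $a+v(x^k-a)-y$ equals $h+O(wh)+O(r_k)$, so (\ref{jit}) applies and $\hat x^k$ lies in the core. With $c,b,\tilde y$ as in (\ref{cb}), the full Newton step gives
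\begin{equation*}
x^{k+1}=a+\frac{y-a}v=c+t,\qquad t=\frac{y-\tilde y}v .
\end{equation*}
This point depends neither on the sample nor on the position of $x^k$ in the core, so perturbations do not accumulate. We have $|t|\le2s_k\le r_{k+1}/2$ if $\Gamma\ge128$. Since $v=2+O(w)$,
\begin{equation}\label{mid}
\frac{c+y}2=b+t+O(w^3h).
\end{equation}
For large $k_0$ we also have
\begin{equation}\label{cell}
|y+h_{k+1}-c|\le s_{k+1}/2+2s_k\le\tfrac23s_{k+1}.
\end{equation}

By (\ref{cell}) and safety, the bump at $c$ remains. By (\ref{core}), the residual at $x^{k+1}$ is
\begin{equation*}
c-y+2t+O(w^4h)=h_{k+1}+O(wh).
\end{equation*}
So (\ref{jit}) applies at step $k+1$. The sample lies in the core and has coordinate $c+\hat t$ with $\hat t=t+O(w^3h)$. Its inverse slope is
\begin{equation*}
\frac1{v_{k+1,c}(\hat t)}=\frac12+\frac{\{\hat t\}}{h_{k+1}}+O(w^4).
\end{equation*}
Using $\{\hat t\}=O(w^2h)$ and (\ref{mid}), we find that the next full step gives
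\begin{equation*}
\begin{split}
x^{k+2}&=c+t-\tfrac12(c-y+2t)-\{\hat t\}+O(w^3h)\\
&=b+\hat t-\{\hat t\}+O(w^3h)=a'+O(w^3h),
\end{split}
\end{equation*}
where $a'=b+[\hat t]\in\Lambda_{k+2}$. Thus $|x^{k+2}-a'|\le r_{k+2}/2$ for a sufficiently large absolute $\Gamma$. By (\ref{mid}),
\begin{equation*}
|2a'-c-y|\le2|\{\hat t\}|+O(w^3h)\le2s_{k+2}.
\end{equation*}
Together with (\ref{cell}), this gives
\begin{equation*}
|a'+h_{k+2}-c|\le s_{k+1}/3+s_{k+2}<s_{k+1}/2 .
\end{equation*}
Therefore $\pi_{k+1}(a'+h_{k+2})=c$ and $u_{k+2}(a')=2a'-c$. So the full steps lead to (\ref{inv}) for $k+2$.

At both steps, the conditions stated with (\ref{unit}) hold with $\epsilon=O(\Gamma w_k)$. The full steps are therefore accepted when $k_0$ is large, which completes the induction. Since $w_k\to0$ and $\bar x=y$, we obtain (\ref{rate}). A single $x^0$ and the set $Y$ are selected as in Theorem 2. $\hfill{\Box}$\\

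In both examples, a smaller $\beta$ makes $\|g_k^a\|\le2^{-k}$ after scaling. Hence Theorem 3 also applies to sampling radii $\|g_k^a\|^{1+s}$, for any fixed $s>0$. Combining Theorems 1--3 gives the thresholds announced in the introduction.

\begin{corollary}
Fix $n$, $\phi$ and $\lambda$. Say that a property is {\rm guaranteed} if, for every convex $f:R^n\to R$ and almost every $y$, it holds almost surely on the admissible runs that converge to a BD-regular solution $\bar x$ of (\ref{prob}).\\
(i) For positive nonincreasing $\{\theta_k\}$, the property $\liminf\|x^k-\bar x\|^{1/k}=0$ is guaranteed if and only if $\sum\theta_k^n=\infty$.\\
(ii) For $\theta_k=\theta_0(k+1)^{-p}$ with $p\ge0$, R-superlinear convergence is guaranteed if and only if $p\le1/n$.\\
(iii) For these power laws and exact runs, R-superlinear convergence is guaranteed if $p<2/n$, and is not guaranteed if $p>3/n$.
\end{corollary}

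\section*{References}
{\small
\noindent [1] Zhang J (2013) A global and superlinearly convergent algorithm for nonlinear nondifferential convex programming problems with a generalized Armijo line-search. arXiv preprint.

\noindent [2] Fukushima M and Qi L (1996) A globally and superlinearly convergent algorithm for nonsmooth convex minimization. {\it SIAM J Optim} 6: 1106-20.

\noindent [3] Qi L and Sun J (1993) A nonsmooth version of Newton's method. {\it Math Program} 58: 353-67.

\noindent [4] Kummer B (1988) Newton's method for non-differentiable functions. In {\it Advances in Mathematical Optimization}, Akademie-Verlag, Berlin: 114-25.

\noindent [5] Klatte D and Kummer B (2002) {\it Nonsmooth Equations in Optimization}. Kluwer, Dordrecht.

\noindent [6] Khanh PD, Mordukhovich B and Phat VT (2020) A generalized Newton method for subgradient systems. arXiv:2009.10551.

\noindent [7] Burke JV, Lewis AS and Overton ML (2005) A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. {\it SIAM J Optim} 15: 751-79.

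\noindent [8] Pinta T (2025) A stochastic Newton-type method for non-smooth optimization. arXiv:2502.21078.

\noindent [9] Dvurechensky P, Geiersbach C, Hinterm\"uller M and Sauer F (2026) A globally convergent stochastic semismooth Newton method for strongly convex problems in Hilbert spaces. arXiv:2611.08061.

\noindent [10] Stein EM (1970) {\it Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\noindent [11] Koskela P and Rohde S (1997) Hausdorff dimension and mean porosity. {\it Math Ann} 309: 593-609.

\noindent [12] Grippo L, Lampariello F and Lucidi S (1986) A nonmonotone line search technique for Newton's method. {\it SIAM J Numer Anal} 23: 707-16.

\noindent [13] Dai YH (2002) On the nonmonotone line search. {\it J Optim Theory Appl} 112: 315-30.

\noindent [14] Witsenhausen HS (1968) A counterexample in stochastic optimum control. {\it SIAM J Control} 6: 131-47.
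}

\end{document}
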